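# The communication cost of splitting algorithms for separable convex optimization at high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a separable convex optimization problem whose two objective functions are held by different agents, we study how many bits must be exchanged to reach accuracy $\varepsilon$ in dimension $n$. In 1987, Tsitsiklis and Luo proved a lower bound of order $n\log(1/\varepsilon)$ and an upper bound quadratic in $n$. We close this gap up to powers of $\log n$. For all $\varepsilon\le\exp(-C\log^2n)$, the cost lies between $cn^2\log(1/\varepsilon)/\log^2n$ and $Cn^2\log n\log(1/\varepsilon)$. The lower bound applies to every randomized protocol, with no restriction on rounds, messages or local computation. It already holds for smooth strongly convex functions with condition number $n^2$. Thus the price of transmitting a whole matrix must be paid repeatedly as the accuracy increases.

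**Highlights**

- Determine the high-accuracy communication complexity of two-block convex optimization up to a factor $O(\log^3 n)$.
- Prove lower bounds for splitting algorithms without any linear span assumption.
- Nest arbitrarily many independent hard problems in one pair of convex functions of fixed dimension.

## 1. Introduction

Let $f$ and $g$ be convex functions on $\mathbb R^n$. We study the separable problem

$$\min_{x,y}\ \varPhi(x,y):=f(x)+g(y)\quad\text{s.t.}\quad y-x=0. \tag{1.1}$$

Its constraint is the simplest instance of $Ax+By=b$, so lower bounds for (1.1) also apply to general two-block problems. The Lagrangian is $\mathcal L(x,y,\lambda)=f(x)+g(y)+\langle\lambda,y-x\rangle$, and its saddle points $(x^*,x^*,\lambda^*)$ are characterized by

$$\lambda^*\in\partial f(x^*),\qquad-\lambda^*\in\partial g(x^*).$$

A splitting algorithm treats $f$ and $g$ in separate steps and passes information between them. We model this by a *protocol*. Agent 1 knows $f$, agent 2 knows $g$, and they share random coins. Each transmitted bit is an arbitrary measurable function of the sender's data, the coins and the earlier bits. The coins and the earlier bits determine who speaks next. At the end, agent 1 outputs a point $x$.

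We consider the least worst-case number of bits needed to succeed with probability $2/3$ in two settings.

- $\mathcal C(n,\varepsilon)$: the functions are convex and $1$-Lipschitz on the unit ball $\mathbb B$, and $x\in\mathbb B$ must satisfy $f(x)+g(x)\le\min_{\mathbb B}(f+g)+\varepsilon$.
- $\mathcal C(n,\kappa,\varepsilon)$: the functions are $1/\kappa$-strongly convex on $\mathbb R^n$ with $1$-Lipschitz gradients, $\|x^*\|,\|\lambda^*\|\le1$, and $x$ must satisfy $\|x-x^*\|\le\varepsilon$.

### 1.1. Literature review

Li, Zhao and Sun [1] derived a joint algorithm and a splitting algorithm from one Tikhonov regularized dynamical system. The joint algorithm admits a linear rate with any prescribed ratio. For the splitting algorithm they obtained $O(1/k)$, and $O(1/k^2)$ under partial strong convexity. This contrast leads to our question: in a given dimension, what is the fastest linear rate that any method can attain when the two blocks are kept apart?

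Tsitsiklis and Luo [2] introduced the communication complexity of convex optimization. For polynomially small or smaller $\varepsilon$, their bounds for general convex functions are $\Omega(n\log(1/\varepsilon))$ and $O(n^2\log^2(1/\varepsilon))$. Cutting plane methods with short messages were later developed by Vempala, Wang and Woodruff [3] and by Ghadiri et al. [4].

Stronger lower bounds have been obtained in other settings. Arjevani and Shamir [5] bounded the number of rounds under a structural assumption on the algorithm, and asked for multi-round bounds without it. The recent bounds in [6] also use a span assumption. Dagan, Kur and Shamir [7] proved $\Omega(n^2)$ bounds for one-way protocols. Solving linear systems with $\ell$-bit entries exactly requires $\Omega(n^2\ell)$ bits [3]. However, exact solution corresponds to accuracy about $2^{-n\ell}$, so this is again of order $n\log(1/\varepsilon)$.

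Several of our tools have earlier sources. Wishart matrices and spectral sums were used for matrix-vector query lower bounds in [8, 9]. Section 3 combines a moment inequality, in the spirit of [10], with a polynomial argument, in the spirit of [11]. The planting in Section 4 is modelled on set disjointness [12]. Nested constructions for oracle lower bounds go back to [13]. Section 5 uses the direct sum embedding of [14], and ideas from [15, 16] on truncating and stopping protocols that reveal little information.

### 1.2. Main contributions

Our results hold for large $n$ and all $\varepsilon\le\exp(-C\log^2n)$.

(i) We resolve the gap in [2] up to logarithmic factors in the dimension alone (Theorem 2):
$$c\,\frac{n^2}{\log^2n}\log\frac1\varepsilon\ \le\ \mathcal C(n,\varepsilon)\ \le\ C\,n^2\log n\,\log\frac1\varepsilon .$$

(ii) For $C\le\kappa\le n^2$, every digit of accuracy costs $n\sqrt\kappa$ bits, up to powers of $\log\kappa$ (Theorem 1). The dimension stays fixed as $\varepsilon\to0$. Quadratic functions cannot give this result (Remark 2).

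(iii) The lower bound in (i) also holds for the criteria used in [1], namely the objective residual and the feasibility violation (Corollary 1).

### 1.3. Outlines

Section 2 gives the upper bounds. Section 3 shows that the length of a minimal norm solution is hard to estimate. Section 4 shows that a saddle point remains hard to find when it is planted among marked grid points. Section 5 attaches smaller problems to the marked points and proves the main theorems. Logarithms are natural.

## 2. Splitting algorithms with finite messages

The two algorithms in this section adapt known methods. We include them to show that our lower bounds are nearly sharp.

The first rounds each cut in the coordinates of the current localization set, as in [3]. Subtract constants so that $f(0)=g(0)=0$, and put
$$K_0=\mathbb B\times[-2,2]^2,\qquad \mathcal F=\{w=(x,s,t)\in K_0: f(x)\le s,\ g(x)\le t\}.$$

> **Algorithm 1 (Rounded cutting planes).** For $k=0,1,\dots$
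>
> **Step 1.** Compute the mean $w_k=(x_k,s_k,t_k)$ and covariance $\Sigma_k$ of the uniform law on $K_k$. Each agent reports whether its inequality holds at $w_k$.
>
> **Step 2.** If both hold, set $K_{k+1}=K_k\cap\{s+t\le s_k+t_k\}$.
>
> **Step 3.** Otherwise, an agent whose inequality fails chooses a unit vector $e$ with $\langle e,\Sigma_k^{-1/2}(w-w_k)\rangle\le0$ on $\mathcal F$. It sends $u$ with $\|u-e\|\le\frac1{100(n+3)}$. Set $K_{k+1}=K_k\cap\{\langle u,\Sigma_k^{-1/2}(w-w_k)\rangle\le\frac1{100}\}$.

**Proposition 1.** *For $n\ge2$ and $\varepsilon\le1/2$, we have $\mathcal C(n,\varepsilon)=O(n^2\log n\log(1/\varepsilon))$.*

**Proof.** An isotropic convex body in $\mathbb R^{n+2}$ lies in the ball of radius $n+3$ [17]. Hence Step 3 removes no point of $\mathcal F$. Every halfspace through its centroid contains at least a fraction $1/e$ of its volume, and its one-dimensional marginals have density at most $1$ [18]. Thus each iteration multiplies the volume by at most $2/3$. Each iteration uses $O(n\log n)$ bits.

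Let $w^*$ minimize $s+t$ on $\mathcal F$. All points of $w^*+\frac\varepsilon6(\mathcal F-w^*)$ are feasible and $\varepsilon$-optimal, and this set has volume at least $(\varepsilon/6)^{n+2}\operatorname{vol}(K_0)/16$. After $O(n\log(1/\varepsilon))$ iterations one of its points has been removed, necessarily in Step 2. The best feasible $w_k$ is then $\varepsilon$-optimal. ∎

For the smooth class, put $\varrho=1-\frac1{2\sqrt\kappa}$ and $r_k=2\sqrt\kappa\,\varrho^k$.

> **Algorithm 2 (Rounded Peaceman–Rachford splitting).** Let $w_{-1}=w_0=0$. For $k=0,1,\dots$
>
> **Step 1.** For even $k$, agent 1 computes $2\operatorname{prox}_{\sqrt\kappa f}(w_k)-w_k$. For odd $k$, agent 2 does the same with $g$.
>
> **Step 2.** That agent sends the nearest point $w_{k+1}$ in a fixed minimal $\frac{r_k}{2\sqrt\kappa}$-net of the ball $B(w_{k-1},2r_{k-1})$.

**Proposition 2.** *For $\kappa\ge2$ and $\varepsilon\le1/2$, we have $\mathcal C(n,\kappa,\varepsilon)=O(n\sqrt\kappa\log\kappa\log(\kappa/\varepsilon))$.*

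**Proof.** The maps in Step 1 are contractions with ratio $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le1-\kappa^{-1/2}$ [19]. They send $w_k^*:=x^*+(-1)^k\sqrt\kappa\lambda^*$ to $w_{k+1}^*$. By induction, the computed point lies in the ball of Step 2 and $\|w_k-w_k^*\|\le r_k$. Each net has $O(\sqrt\kappa)^n$ points. Agent 1 outputs $\operatorname{prox}_{\sqrt\kappa f}(w_k)$ at the first even $k$ with $r_k\le\varepsilon$. ∎

## 3. Hardness of the minimal norm solution

We work with a relaxation of protocols. A *mixture* on input pairs $(\mathbf x,\mathbf y)$ is a finite family of numbers $w_\omega\ge0$ and $[0,1]$-valued functions $F_\omega,G_\omega$ such that
$$\sum_\omega w_\omega F_\omega(\mathbf x)G_\omega(\mathbf y)\le1\quad\text{for all }\mathbf x,\mathbf y .$$
The left side is its *mass*, and $\sum_\omega w_\omega$ is its *weight*. We interpret each term as the probability of a common outcome $\omega$. With the remaining probability, no outcome occurs. Following a mixture by a deterministic $T$-bit protocol gives another mixture, whose weight is at most $2^T$ times larger.

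Let $d,L\ge2$ be integers and $N=Ld$. Let $X$ be a standard Gaussian $d\times N$ matrix with rows $X_i$. Let $V$ be an independent uniformly random $(d+2)$-dimensional subspace of $\mathbb R^N$, with orthogonal projector $P$. In this section $\mathbb E$ refers to this product law. Put $W=XPX^\top$. The minimal norm solution of $Xz=e_1$, $z\in V$, is
$$z^\dagger=PX^\top W^{-1}e_1,\qquad\|z^\dagger\|^2=(W^{-1})_{11}.$$

We recall three facts about the Wishart law $\mathcal W_d(m)$, $m\ge d$ [20, Chapter 3].

- Its density is proportional to $(\det W)^{(m-d-1)/2}e^{-\operatorname{tr}W/2}$.
- The mean of $\det W$ is $m!/(m-d)!$.
- The inverse of a $k\times k$ principal submatrix of $W^{-1}$ has law $\mathcal W_k(m-d+k)$.

Our matrix $W$ has law $\mathcal W_d(d+2)$. Define
$$D=\frac{2\det W}{(d+2)!},\qquad\tau=\frac3d\operatorname{tr}W^{-1}-1,\qquad\psi=\min\{1,\|z^\dagger\|\}.$$
Let $\nu$ be the law of $(X,V)$ with density $D$ relative to the product law. Under $\nu$, the matrix $W$ has law $\mathcal W_d(d+4)$. We show that $\psi$ correlates with $\tau$, whereas the mass of a light mixture does not.

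**Lemma 1.** *We have $\mathbb E_\nu\tau=0$, $\mathbb E_\nu\tau^2\le2$ and $\mathbb E_\nu[\psi\tau]\ge c_0$ for an absolute constant $c_0>0$.*

**Proof.** Each $(W^{-1})_{ii}$ is the reciprocal of a $\chi^2_5$ variable, so its first and second moments both equal $1/3$. This gives the first two claims.

For $i\ne1$, the law $\mathcal W_2(6)$ gives
$$\big((W^{-1})_{11},(W^{-1})_{ii}\big)\overset{\rm law}=\Big(\frac1{U_1Z},\frac1{U_2Z}\Big).$$
Here $U_1,U_2$ are the squared lengths of two independent standard Gaussian vectors in $\mathbb R^6$, and $Z$ is the squared sine of their angle. These three variables are independent. Given $Z$, the variables $\psi$ and $(W^{-1})_{ii}$ are independent, and both conditional means are strictly decreasing in $Z$. Their covariance is therefore a positive absolute constant. For $i=1$ the covariance is nonnegative by monotonicity. Averaging over $i$ completes the proof. ∎

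**Lemma 2.** *Let $1\le k\le d$, let $\mathcal H$ be a Euclidean space, and let $\Omega\in(\bigwedge^k\mathbb R^N)\otimes\mathcal H$. For independent standard Gaussian vectors $u_1,\dots,u_k$,*
$$\mathbb E\|\langle\Omega,u_1\wedge\dots\wedge u_k\rangle\|^{2d}\le(4^dk!)^d\|\Omega\|^{2d}.$$

**Proof.** Suppose $\|\Omega\|=1$, and let $\iota_u$ denote contraction with $u$. The quadratic form $u\mapsto\|\iota_u\Omega\|^2$ has eigenvalues in $[0,1]$ and trace $k$. Its vector of eigenvalues is thus a convex combination of $0$–$1$ vectors with $k$ ones. By the triangle inequality, its $L^d$ norm is at most
$$\|\chi_k^2\|_d=\big(k(k+2)\cdots(k+2d-2)\big)^{1/d}\le k+d-1.$$
Contract one vector at a time, and use $\prod_{j=1}^k(j+d-1)=k!\binom{k+d-1}k\le4^dk!$. ∎

Let $E_i$ integrate out the row $X_i$. For $I\subseteq\{1,\dots,d\}$, put
$$E_I=\prod_{i\in I}E_i,\qquad D_I=\prod_{i\in I}(1-E_i)\,E_{I^c}D,$$
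so that $D=\sum_ID_I$. Write $W_I$ for the principal submatrix indexed by $I$. Gram–Schmidt orthogonalization in $V$ gives

$$E_JD=\frac{(|J|+2)!}{(d+2)!}\det W_{J^c}. \tag{3.1}$$

**Lemma 3.** *If $\varphi(X,V)$ is the mass of a mixture of weight at most $e^{d^2}$, then $|\mathbb E[\varphi D_I]|\le(16e)^dL^{-|I|/2}$ for every nonempty $I$.*

**Proof.** Let $k=|I|$, and take $[0,1]$-valued functions $F(X)$ and $G(V)$. Write $X_I=\bigwedge_{i\in I}X_i$. Since $\det W_I=\langle X_I,(\bigwedge^kP)X_I\rangle$, formula (3.1) yields
$$\mathbb E[FGD_I]=\frac{\langle S_1,S_2\rangle_{\rm HS}}{k!\binom{d+2}k},\qquad S_1=\mathbb E\Big[F\prod_{i\in I}(1-E_i)(X_I\otimes X_I)\Big],\qquad S_2=\mathbb E\big[G\,{\textstyle\bigwedge^k}P\big].$$

To estimate $S_1$, take an independent copy $X'$ and put $u_i=(X_i+X_i')/\sqrt2$, $v_i=(X_i-X_i')/\sqrt2$. These are independent standard Gaussian vectors, and $2\,\mathbb E[u_i\otimes v_i\mid X]=(1-E_i)(X_i\otimes X_i)$. By multilinearity, $S_1=2^k\mathbb E[F\,u_I\otimes v_I]$. For a unit tensor $\Omega$, two applications of Lemma 2 bound the $L^{2d}$ norm of $\langle\Omega,u_I\otimes v_I\rangle$ by $4^dk!$. Hölder's inequality gives
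$$\|S_1\|_{\rm HS}\le8^dk!\,(\mathbb EF)^{1-1/d}.$$

The operator $S_2$ is positive semidefinite with trace $\binom{d+2}k\mathbb EG$. Using a random orthonormal basis of $V$, write $\bigwedge^kP$ as a sum of $\binom{d+2}k$ projectors $\xi\otimes\xi$, where each $\xi$ is the wedge of a uniform orthonormal $k$-frame. The Gaussian wedge $u_I$ is such a $\xi$ multiplied by an independent length, and $\mathbb E\|u_I\|^2=k!\binom Nk\ge k!L^k$. Hence Lemma 2 bounds the $L^d$ norm of $\langle\Omega,\xi\rangle^2$ by $4^dL^{-k}$ for unit $\Omega$. It follows that $\|S_2\|\le\binom{d+2}k4^dL^{-k}(\mathbb EG)^{1-1/d}$, and therefore
$$\|S_2\|_{\rm HS}\le(\|S_2\|\operatorname{tr}S_2)^{1/2}\le\tbinom{d+2}k2^dL^{-k/2}(\mathbb EG)^{1-1/d}.$$

Thus $|\mathbb E[FGD_I]|\le16^dL^{-k/2}(\mathbb EF\,\mathbb EG)^{1-1/d}$. Finally, Hölder's inequality gives
$$\sum_\omega w_\omega(\mathbb EF_\omega\,\mathbb EG_\omega)^{1-1/d}\le\Big(\sum_\omega w_\omega\Big)^{1/d}(\mathbb E\varphi)^{1-1/d}\le e^d.\qquad∎$$

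For $\zeta\in\mathbb C$, define

$$D(\zeta)=\sum_I\zeta^{|I|}D_I=\sum_J(1-\zeta)^{|J|}\zeta^{d-|J|}E_JD. \tag{3.2}$$

**Lemma 4.** *If $|\zeta|\le1$, then $\mathbb E|D(\zeta)|\le(1+d|1-\zeta|)^2$.*

**Proof.** We compare with the model in which $W$ is the Gram matrix of $d$ standard Gaussian vectors in $\mathbb R^d$. Mark its expectations and components by $\circ$, and put $D^\circ=\det W/d!$. Then $D^\circ$ is the density of $\mathcal W_d(d+2)$ relative to $\mathcal W_d(d)$, and $\mathbb E^\circ(D^\circ)^2=(d+1)(d+2)/2$.

In this model $E_J^\circ D^\circ=|J|!\det W_{J^c}/d!$. By (3.1), as functions of $W$,
$$(d+1)(d+2)E_JD=(|J|+1)(|J|+2)E_J^\circ D^\circ .$$
Now take the identity
$$\sum_Js^{|J|}\zeta^{d-|J|}E_J^\circ D^\circ=\sum_I\zeta^{|I|}(\zeta+s)^{d-|I|}D_I^\circ .$$
Multiply it by $s^2$, differentiate twice in $s$, and put $s=1-\zeta$. We obtain
$$(d+1)(d+2)D(\zeta)=\sum_I\zeta^{|I|}\big[2+4(d-|I|)s+(d-|I|)(d-|I|-1)s^2\big]D_I^\circ .$$
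Each coefficient has modulus at most $2(1+d|s|)^2$, and the $D_I^\circ$ are orthogonal. By the Cauchy–Schwarz inequality,
$$\mathbb E|D(\zeta)|=\mathbb E^\circ\big[D^\circ|D(\zeta)|\big]\le\frac{2(1+d|s|)^2}{(d+1)(d+2)}\,\mathbb E^\circ(D^\circ)^2=(1+d|s|)^2.\qquad∎$$

**Proposition 3.** *For every $\theta>0$ there is $L$ such that, for all large $d$, the mass $\varphi(X,V)$ of any mixture of weight at most $e^{d^2}$ satisfies $|\mathbb E_\nu[\varphi\tau]|\le\theta$.*

**Proof.** Consider the polynomial $R(\zeta)=\mathbb E[\varphi D(\zeta)]$. By (3.2), it maps $[0,1]$ into $[0,1]$. By (3.1), $E_iD=3(W^{-1})_{ii}D$. Hence
$$R'(1)=\sum_i\mathbb E[\varphi(1-E_i)D]=-d\,\mathbb E_\nu[\varphi\tau].$$

Fix $\delta\in(0,1/8)$ and choose $L$ with $L^{\delta/2}\ge64e$. Let $R_0$ be the part of $R$ of degree at most $\delta d$. By Lemma 3, the absolute values of the discarded coefficients sum to at most $2^{-d}$. Thus $|R_0|\le2$ on $[0,1]$, and Lemma 4 gives $|R_0(\zeta)|\le2(1+d|1-\zeta|)^2$ on the unit disk.

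The function $R_0(\zeta)\zeta^{-\lfloor\delta d\rfloor}(1+d(1-1/\zeta))^{-2}$ is holomorphic on $|\zeta|\ge1$, including infinity. Since $\operatorname{Re}(1-1/\zeta)\ge0$, its modulus is at most $4$ on the unit circle. By the maximum principle, $Q(z):=R_0(1-z/d)$ satisfies
$$|Q(z)|\le4e^{\delta|z|}(1+|z|)^2\qquad(z\in\mathbb C).$$
Cauchy's estimate on disks of radius $1/\delta$ gives $|Q'''|=O(\delta)$ on $[0,1/\delta]$. With $t=\delta^{-1/3}$ and $d\ge2t$, Taylor's formula yields
$$Q'(0)=\frac{-3Q(0)+4Q(t)-Q(2t)}{2t}+O(\delta t^2)=O(\delta^{1/3}).$$
Consequently $|\mathbb E_\nu[\varphi\tau]|\le O(\delta^{1/3})+2^{-d}$, with an absolute implied constant. It remains to take $\delta$ small. ∎

## 4. Hardness of a planted saddle point

To reuse the same coordinates at a finer scale, both agents must place a new problem at the solution of the current one, although neither knows that solution. We give each agent a large set of marked grid points that includes the correct one. We must show that these marks do not make the problem easy.

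Fix $\theta\in(0,1/100)$ with $\theta+8\sqrt\theta<c_0$, and take $L$ from Proposition 3. Both are absolute constants. From now on $d$ is sufficiently large, and $o(1)$ refers to $d\to\infty$. Set
$$\mu=\frac{\theta^2}{1152Ld^2},\qquad\beta=\frac{\theta}{2(2d^4+1)^{2N}},\qquad\sigma=\frac1{200L},$$
$$\rho=d^{-6},\qquad J=\Big\lceil\frac{9L\log d}{\theta\sigma}\Big\rceil,\qquad h=\rho^{J+2}.$$
Then $1/h$ is an integer and $\log(1/h)=O(\log^2d)$.

Let $\mathcal G=\{\|X\|\le3\sqrt N,\ \operatorname{tr}W^{-1}\le d/\theta\}$. Under the product law, $\|X\|>3\sqrt N$ has probability at most $e^{-N/2}$ [21], and $\mathbb ED^2=(d+3)(d+4)/12$. The Cauchy–Schwarz and Markov inequalities therefore give $\nu(\mathcal G)\ge1-\theta$.

Put $\hat X=X/(3\sqrt N)$ if $\|X\|\le3\sqrt N$, and $\hat X=0$ otherwise. Define
$$H_1=2\mu I+\tfrac14\hat X^\top\hat X,\qquad H_2=2\mu I+\tfrac14(I-P),\qquad a'=-\frac{\hat X^\top e_1}{12\sqrt N}.$$
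Both matrices have spectrum in $[2\mu,1/2]$. Let $p'=(z',\lambda')$ solve $\lambda'=H_1z'+a'$ and $-\lambda'=H_2z'$. The point $z'$ is a Tikhonov approximation of $z^\dagger$.

**Lemma 5.** *On $\mathcal G$, we have $\|z'\|,\|\lambda'\|\le d$ and $|\min\{1,\|z'\|\}-\psi|\le\theta$.*

**Proof.** Let $H=\frac14(\hat X^\top\hat X+I-P)$. Then $z'=(H+4\mu I)^{-1}Hz^\dagger$, and $z^\dagger$ is orthogonal to $\ker H=V\cap\ker X$.

For every $u$, the vector $Pu-PX^\top W^{-1}XPu$ belongs to $\ker H$. With $k_0=3\sqrt{Nd/\theta}$, this gives
$$\operatorname{dist}(u,\ker H)\le\|(I-P)u\|+k_0\|\hat XPu\|\le2k_0\big(\|(I-P)u\|+\|\hat Xu\|\big).$$
Hence the positive eigenvalues of $H$ are at least $1/(32k_0^2)=4\mu/\theta$. It follows that $\|z'-z^\dagger\|\le\theta\|z^\dagger\|$. Also $\|\lambda'\|\le\|z'\|\le\|z^\dagger\|\le\sqrt{d/\theta}$. These estimates imply the claims. ∎

Let $\Gamma=(h\mathbb Z\cap[0,1))^{2N}$, and let $[\,\cdot\,]$ round each coordinate down to $h\mathbb Z$. The agents' inputs are now
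$$\mathbf x=(X,a_1,M_1),\qquad\mathbf y=(V,a_2,M_2),$$
where $a_i\in\mathbb R^N$ and $M_i\subseteq\Gamma$. We use four laws.

- **$\mathsf P_0$.** Draw $(X,V)$ from $\nu(\cdot\mid\mathcal G)$, and independently draw $p=(z,\lambda)$ uniformly from $[0,1)^{2N}$. Put $a_1=\lambda-H_1z$ and $a_2=-\lambda-H_2z$. Include each grid point in each $M_i$ independently with probability $\beta$.
- **$\mathsf P_1$.** Draw from $\mathsf P_0$, then add $[p]$ to both $M_1$ and $M_2$.
- **$\mathsf P_2$.** Draw from $\mathsf P_1$, then delete all other marks within $\ell^\infty$-distance $d^4h$ of $[p]$.
- **$\mathsf Q$.** Draw $(X,V)$ from the product law, $a_1,a_2$ uniformly from $[-N,N]^N$, and the marks as in $\mathsf P_0$, all independently.

By the choice of $\beta$, the total variation distance between $\mathsf P_1$ and $\mathsf P_2$ is at most $\theta$. Under $\mathsf Q$, the two inputs are independent. Moreover,

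$$\frac{d\mathsf P_2}{d\mathsf Q}\le\Delta,\qquad\log\Delta=O(d\log d). \tag{4.1}$$

Indeed, $D\le(9N)^d$ on $\mathcal G$. Given $(X,V)$, the Lebesgue density of $(a_1,a_2)$ is at most $\det(H_1+H_2)^{-1}\le(4\mu)^{-N}$. Finally, given $p$, the marks under $\mathsf P_2$ are the independent marks conditioned on an event of probability at least $\beta^2(1-\theta)$.

**Proposition 4.** *There is no mixture, with outcomes labelled by points of $\mathbb R^N$, that has all of the following properties:*

1. *its weight is at most $e^{d^2/2}$;*
2. *its mass is at least $1-\theta$ on every input pair;*
3. *under $\mathsf P_2$, an outcome with label $[z]$ occurs with probability at least $1-4\theta$.*

**Proof.** Suppose that such a mixture exists. We use it to estimate $\psi$.

**Step 1: Removing the marks.** Let $\bar F_\omega(X,a_1)$ be the mean of $F_\omega$ over independent marks. Let $F_\omega^c$ be the same mean with $c\in\Gamma$ added to the marks. Define $\bar G_\omega$ and $G_\omega^c$ likewise, and put
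$$\mathcal U_1=\{c:F_\omega^c<\bar F_\omega/2\},\qquad\mathcal U_2=\{c:G_\omega^c<\bar G_\omega/2\}.$$
For $Y=|M_1\cap\mathcal U_1|$, averaging over the marks gives $\mathbb E[F_\omega Y]\le\beta|\mathcal U_1|\bar F_\omega/2$. By Jensen's inequality,
$$\bar F_\omega e^{-\beta|\mathcal U_1|/2}\le\mathbb E[F_\omega e^{-Y}]\le\mathbb Ee^{-Y}\le e^{-(1-1/e)\beta|\mathcal U_1|}.$$
Hence $|\mathcal U_1|\le8\beta^{-1}\log(1/\bar F_\omega)$, and similarly for $\mathcal U_2$.

Agent 1 forms a list containing the label of $\omega$ and, if $\bar F_\omega\ge e^{-d^2}$, the $z$-parts of all points of $\mathcal U_1$. Agent 2 forms its list in the same way. Each list has at most $1+8d^2/\beta\le d^{9N}$ elements.

Given $(X,V,p)$, the outcome $\omega$ has probability $w_\omega\bar F_\omega\bar G_\omega$ under $\mathsf P_0$ and $w_\omega F_\omega^{[p]}G_\omega^{[p]}$ under $\mathsf P_1$. If $[p]\notin\mathcal U_1\cup\mathcal U_2$, the first is at most four times the second. Wrong labels have $\mathsf P_1$-probability at most $5\theta$. Outcomes with $\min\{\bar F_\omega,\bar G_\omega\}<e^{-d^2}$ have $\mathsf P_0$-probability $o(1)$, by property 1. Together with property 2, this shows that under $\mathsf P_0$ one of the lists contains $[z]$ with probability at least $1-22\theta$.

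From now on we use the mixture $(w_\omega,\bar F_\omega,\bar G_\omega)$, which involves no marks.

**Step 2: Choosing a scale.** Suppose a list contains $[z]$, and let $n_j$ count its points in $B(z,\rho^j)$. Since $\sqrt Nh\le\rho^{J+1}$, we have $1\le n_{J+1}\le\dots\le n_1\le d^{9N}$. By the choice of $J$, all but at most $\theta J$ indices $j\le J$ satisfy

$$n_{j+1}\ge e^{-\sigma d}n_j>0. \tag{4.2}$$

For an independent uniform $j\in\{1,\dots,J\}$, one of the lists therefore satisfies (4.2) with probability at least $1-23\theta$.

**Step 3: Inserting the minimal norm problem.** Now the agents receive only $X$ and $V$. They publicly draw $j$ and a uniform $p_0=(z_0,\lambda_0)\in[0,1)^{2N}$. With $t=\rho^j/(4d)$, they run the mixture on
$$a_1=\lambda_0-H_1z_0+ta',\qquad a_2=-\lambda_0-H_2z_0.$$
Each agent can compute its own vector. These vectors correspond to $p=p_0+tp'$. On $\mathcal G$, Lemma 5 shows that the law of $p$, given $(X,V,j)$, is within total variation $t\|p'\|_1=o(1)$ of uniform. So Step 2 applies when $(X,V)\sim\nu(\cdot\mid\mathcal G)$, with an additional error $o(1)$.

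Each agent restricts its list to $B(z_0,\rho^j/2)$. Call a remaining point *heavy* if at least a fraction $e^{-\sigma d}$ of the restricted list lies within distance $2\rho^{j+1}$ of it. The agent selects a maximal set of heavy points with mutual distances greater than $4\rho^{j+1}$. This set has at most $e^{\sigma d}$ elements.

Since $\|z-z_0\|\le\rho^j/4$, the restriction ball contains $B(z,\rho^{j+1})$ and lies in $B(z,\rho^j)$. Under (4.2), every list point in $B(z,\rho^{j+1})$ is therefore heavy, and some selected point is within $5\rho^{j+1}$ of $z$.

Apply the map $\zeta\mapsto(\zeta-z_0)/t$ to the selected points, and call the results *candidates*. They have norm at most $2d$. Under (4.2), one candidate is within $20d\rho$ of $z'$.

**Step 4: Testing the candidates.** The residual $e(u)=(H_1+H_2)u+a'$ satisfies
$$4\mu\|u-z'\|\le\|e(u)\|\le\|u-z'\|.$$
Publicly draw an independent standard Gaussian $r\times N$ matrix $S$, where $r=\lceil2\sigma d/\log d\rceil$. The agents give up if $\|S\|>d$, which has probability $o(1)$. Otherwise they exchange the entries of $SH_1$, $Sa'$ and $SH_2$ to precision $\rho/N$. Each entry takes at most $12\log d$ bits, so the total is at most $(48\sigma L+o(1))d^2<d^2/4$.

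Each agent can now evaluate $Se(u)$ at its candidates with error at most $5d\rho$. It accepts $u$ if the computed norm is at most $25d^2\rho$. A candidate within $20d\rho$ of $z'$ is accepted. A standard Gaussian vector in $\mathbb R^r$ has norm at most $s$ with probability at most $s^r$. Hence a candidate with $\|u-z'\|>\theta$ is accepted with probability at most
$$\Big(\frac{30d^2\rho}{4\mu\theta}\Big)^r\le d^{-r}\le e^{-2\sigma d}.$$
By the union bound, with probability $1-o(1)$ no such candidate is accepted. The first agent with an accepted candidate $u$ announces $\min\{1,\|u\|\}$, rounded down to a multiple of $1/d$.

**Step 5: The contradiction.** Let $\varphi(X,V)$ be the expected announcement, counting no announcement as $0$. For each value of the public coins, the corresponding expectation is the mass of a mixture of weight at most $e^{d^2/2}2^{d^2/2}\le e^{d^2}$. Proposition 3 gives $|\mathbb E_\nu[\varphi\tau]|\le\theta$.

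On the other hand, under $\nu$ the announcement is within $3\theta$ of $\psi$ with probability at least $1-25\theta$. Thus $\mathbb E_\nu(\varphi-\psi)^2\le\mathbb E_\nu|\varphi-\psi|\le28\theta$. Lemma 1 now gives
$$c_0\le\mathbb E_\nu[\psi\tau]\le\theta+\sqrt{56\theta},$$
contrary to the choice of $\theta$. ∎

## 5. Reduction to a separable convex optimization problem

We first encode any number of planted problems without increasing the dimension or the condition number.

**Lemma 6.** *Given $m$ input pairs, the agents can construct, without communication, $\mu$-strongly convex functions $f,g$ on $\mathbb R^N$ with $1$-Lipschitz gradients and the following property. If the pairs are drawn from $\mathsf P_2$, with points $p_1,\dots,p_m$, then*
$$(z^*,\lambda^*):=\sum_{\ell=1}^mh^{\ell-1}[p_\ell]\in[0,1)^{2N}$$
*satisfies $\nabla f(z^*)=\lambda^*=-\nabla g(z^*)$.*

**Proof.** We construct $f$. The construction of $g$ is the same with $\lambda$ replaced by $-\lambda$.

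For a finite convex function $\phi$, put

$$f(z)=\frac\mu2\|z\|^2+\min_u\Big\{\phi(u)+\frac{1-\mu}2\|z-u\|^2\Big\}. \tag{5.1}$$

This function has the required regularity. For $c=(z,\lambda)$, define the linear coordinates $u_c=(z-\lambda)/(1-\mu)$ and $v_c=\lambda-\mu z$. Then

$$\nabla f(z)=\lambda\iff v_c\in\partial\phi(u_c). \tag{5.2}$$

Consider the $\ell$-th input $(X,a_1,M_1)$. In these coordinates, the relation $\lambda=H_1z+a_1$ becomes $v=\nabla Q_\ell(u)$ for a quadratic $Q_\ell$ known to agent 1. Its Hessian is $(1-\mu)(H_1-\mu I)(I-H_1)^{-1}$, which has spectrum in $[\mu,1]$. Call $c\in M_1$ *active* if $\|v_c-\nabla Q_\ell(u_c)\|\le dh$. The point $c_\ell:=[p_\ell]$ is active, since its error is at most $5\sqrt Nh$.

Starting from $\phi_{m+1}=0$, define
$$\phi_\ell(u)=\max_{c\text{ active}}\Big\{Q_\ell(u_c)+\langle v_c,u-u_c\rangle+h^2\phi_{\ell+1}\Big(\frac{u-u_c}h\Big)\Big\},$$
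with $\phi_\ell=0$ if no point is active. On $\Gamma$ we have $\|u_c\|,\|v_c\|\le3\sqrt N\le d/2$. By induction, each $\phi_\ell$ is convex and $d$-Lipschitz.

Let $U_{m+1}=V_{m+1}=0$, $U_\ell=u_{c_\ell}+hU_{\ell+1}$ and $V_\ell=v_{c_\ell}+hV_{\ell+1}$. Then $\|U_\ell\|\le d$. We claim that $V_\ell\in\partial\phi_\ell(U_\ell)$. By downward induction, the term $c=c_\ell$ has subgradient $V_\ell$ at $U_\ell$. It suffices to show that this term attains the maximum there.

Let $c'\ne c$ be active, and put $s=\|u_c-u_{c'}\|$. Then $\|v_c-v_{c'}\|\le s+2dh$. Inverting the change of coordinates and using the deletion in $\mathsf P_2$, we obtain
$$d^4h<\|c-c'\|_\infty\le s+3\|v_c-v_{c'}\|\le4s+6dh.$$
Hence $s\ge d^4h/5$ and $\|v_c-v_{c'}\|\le2s$. At $U_\ell$, the term of $c$ minus the term of $c'$ equals
$$\begin{aligned}&Q_\ell(u_c)-Q_\ell(u_{c'})-\langle v_{c'},u_c-u_{c'}\rangle+h\langle v_c-v_{c'},U_{\ell+1}\rangle\\&\qquad+h^2\Big[\phi_{\ell+1}(U_{\ell+1})-\phi_{\ell+1}\Big(U_{\ell+1}+\frac{u_c-u_{c'}}h\Big)\Big].\end{aligned}$$
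This is at least $\frac\mu2s^2-4dhs$, which is positive because $\mu$ is of order $d^{-2}$. The claim follows. Take $\phi=\phi_1$ in (5.1) and apply (5.2). ∎

Next we show that the costs of independent planted problems add up. A direct sum argument controls a protocol only under $\mathsf P_2$, whereas Proposition 4 requires large mass on every input. A stopping argument supplies this property.

**Lemma 7.** *Let $(\mathbf x_i,\mathbf y_i)$, $1\le i\le K$, be independent with law $\mathsf P_2$. Suppose the transcript of a deterministic $T$-bit protocol determines $[z_1],\dots,[z_K]$ correctly with probability at least $1-\theta$. Then $T>\theta Kd^2/20$.*

**Proof.** Suppose $T\le\theta Kd^2/20$. Pad every transcript $\Pi$ to length $T$, and put $\Lambda=e^{d^2/10}$.

**Step 1: Isolating one copy.** Let $Z_i=(\mathbf x_{<i},\mathbf y_{>i})$. Independence of the copies and the chain rule for mutual information give

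$$\sum_iI(\mathbf x_i;\Pi\mid\mathbf y_i,Z_i)\le\sum_iI(\mathbf x_i;\Pi\mid\mathbf x_{<i},\mathbf y_1,\dots,\mathbf y_K)\le T. \tag{5.3}$$

The same bound holds for $\sum_iI(\mathbf y_i;\Pi\mid\mathbf x_i,Z_i)$.

Given $i$ and $Z_i$, agent 1 can privately sample $\mathbf x_{>i}$ and agent 2 can privately sample $\mathbf y_{<i}$. This defines a protocol on one pair $(\mathbf x,\mathbf y)$. It reaches a prefix $\pi$ with probability $\alpha_\pi(\mathbf x)\alpha'_\pi(\mathbf y)$, where each factor changes only when its own agent speaks.

Under $\mathsf Q$, the transcript has law $q_\pi=\mathbb E_{\mathsf Q}\alpha_\pi\,\mathbb E_{\mathsf Q}\alpha'_\pi$. Prefixes with $q_\pi=0$ may be ignored, by (4.1). Along a transcript, let $\ell_t=\alpha_\pi(\mathbf x)/\mathbb E_{\mathsf Q}\alpha_\pi$, where $\pi$ is the prefix of length $t$. Define $\ell'_t$ likewise. For fixed inputs, these are nonnegative supermartingales under $q$, starting from $1$.

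**Step 2: Bounding the likelihood ratios.** Let $\eta$ be the density of the $\mathbf y$-marginal of $\mathsf P_2$ relative to that of $\mathsf Q$. By (4.1), $\mathbb E_{\mathsf P_2}[\alpha_\pi\mid\mathbf y]\le\Delta\,\mathbb E_{\mathsf Q}\alpha_\pi/\eta(\mathbf y)$. Since $\mathbb E_{\mathsf P_2}\log\eta\ge0$, we get
$$\mathbb E_{\mathsf P_2}\log\ell_T\le I(\mathbf x;\Pi\mid\mathbf y)+\log\Delta .$$
Under $\mathsf Q$ and given $\mathbf x$, the transcript has density $\ell_T$ relative to $q$. Therefore $\mathsf P_2(\ell_T\le s)\le\Delta s$, and the negative part of $\log\ell_T$ has mean at most $\log\Delta+1$.

The maximal inequality gives $q(\max_t\ell_t>\Lambda)\le1/\Lambda$. Hence
$$\mathsf P_2\big(\max_t\ell_t>\Lambda,\ \ell_T\le\sqrt\Lambda\big)\le\Delta/\sqrt\Lambda .$$
Applying Markov's inequality to the positive part of $\log\ell_T$, we conclude that
$$\mathsf P_2\big(\max_t\ell_t>\Lambda\big)\le\frac{20\,I(\mathbf x;\Pi\mid\mathbf y)}{d^2}+o(1).$$
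The same argument applies to $\ell'$. Average over $i$ and $Z_i$ using (5.3). We can then fix $i$ and $Z_i$ so that, with $\mathsf P_2$-probability at least $1-4\theta$, the $i$-th answer is correct and neither process exceeds $\Lambda$.

**Step 3: Constructing a mixture.** Fix any input pair and work under $q$. Define
$$Y_t=\ell_t\,\mathbf 1\{\max_{s\le t}\ell_s\le\Lambda\},\qquad b_t=Y_t-\mathbb E_q[Y_{t+1}\mid\Pi_{\le t}]\ge0,\qquad A_t=\sum_{s<t}b_s,$$
and define $Y',A'$ likewise. The martingales $Y+A$ and $Y'+A'$ move only at the turns of their respective agents. Their product is therefore a martingale, so

$$\mathbb E_q[(Y_T+A_T)(Y'_T+A'_T)]=1. \tag{5.4}$$

We have $\mathbb E_q[\sum_{s\ge t}b_s\mid\Pi_{\le t}]\le Y_t\le\Lambda$ and $A_T^5\le5!\sum_{t_1\le\dots\le t_5}b_{t_1}\cdots b_{t_5}$. Conditioning successively gives $\mathbb E_qA_T^5\le5!\,\Lambda^5$, and the same holds for $A'_T$. By Hölder's inequality,

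$$\mathbb E_q\big[A_T\mathbf 1\{A_T>\Lambda^2\}(Y'_T+A'_T)\big]\le\Lambda^{-6}\,\mathbb E_q[A_T^4(Y'_T+A'_T)]=O(1/\Lambda). \tag{5.5}$$

For each full transcript $\pi$, create four outcomes, each with $w_\omega=q_\pi\Lambda^4$. Their first factor is either $Y_T/\Lambda^2$ or $A_T\mathbf 1\{A_T\le\Lambda^2\}/\Lambda^2$. For fixed $\pi$, both depend only on $\mathbf x$. Their second factor is one of the two primed analogues. Label all four by the $i$-th answer in $\pi$.

The total weight is $4\Lambda^4\le e^{d^2/2}$. By (5.4), (5.5) and its primed version, the mass lies in $[1-\theta,1]$ on every input pair. The outcomes built from $Y_T$ and $Y'_T$ reproduce exactly those runs in which neither process exceeds $\Lambda$. By Step 2, the label is correct with $\mathsf P_2$-probability at least $1-4\theta$. This contradicts Proposition 4. ∎

**Theorem 1.** *There are absolute constants $c,C>0$ such that, whenever $C\le\kappa\le n^2$ and $0<\varepsilon\le\exp(-C\log^2n)$,*
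$$c\,\frac{n\sqrt\kappa}{\log^2\kappa}\log\frac1\varepsilon\ \le\ \mathcal C(n,\kappa,\varepsilon)\ \le\ C\,n\sqrt\kappa\,\log\kappa\,\log\frac1\varepsilon .$$

**Proof.** The upper bound is Proposition 2. For the lower bound, take $d=\lfloor c_1\sqrt\kappa\rfloor$, where the absolute constant $c_1$ is small enough that $\mu\ge1/\kappa$ and $N\le n$. Put
$$m=\Big\lfloor\frac{\log(1/\varepsilon)}{2\log(1/h)}\Big\rfloor,\qquad K=m\lfloor n/N\rfloor .$$
If $C$ is large, then $d$ is sufficiently large and $m\ge1$.

Given $K$ independent pairs from $\mathsf P_2$, apply Lemma 6 on $\lfloor n/N\rfloor$ disjoint blocks of coordinates, with $m$ pairs per block. Each agent adds its block functions and uses $\frac12\|\cdot\|^2$ on the remaining coordinates. It then replaces its function $f$ by $x\mapsto f(\sqrt n\,x)/n$. The resulting pair belongs to the class defining $\mathcal C(n,\kappa,\varepsilon)$.

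The vector $\sqrt n\,x^*$ lies in $h^m\mathbb Z^n$, and its digits in base $1/h$ determine all $K$ grid points $[z_i]$. Since $\sqrt n\,\varepsilon<\sqrt\varepsilon/2\le h^m/2$, rounding any successful output recovers this vector exactly.

Repeat an optimal protocol a constant number of times and take the most frequent rounded output, so that the error probability is at most $\theta$. Fix the coins while preserving this bound on average over the inputs. Let agent 1 announce the answers, which takes $O(d\log^2d)$ bits per copy. Lemma 7 gives
$$O\big(\mathcal C(n,\kappa,\varepsilon)\big)+O(Kd\log^2d)>\theta Kd^2/20 .$$
Hence $\mathcal C(n,\kappa,\varepsilon)=\Omega(Kd^2)=\Omega\big(nd\log(1/\varepsilon)/\log^2d\big)$. ∎

**Theorem 2.** *There are absolute constants $c,C>0$ such that, whenever $n\ge C$ and $0<\varepsilon\le\exp(-C\log^2n)$,*
$$c\,\frac{n^2}{\log^2n}\log\frac1\varepsilon\ \le\ \mathcal C(n,\varepsilon)\ \le\ C\,n^2\log n\,\log\frac1\varepsilon .$$

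**Proof.** The upper bound is Proposition 1. Take $f,g$ in the smooth class with $\kappa=n^2$. Their gradients have norm at most $3$ on $\mathbb B$, so $f/3$ and $g/3$ belong to the Lipschitz class. By strong convexity, an $\varepsilon$-minimizer of $(f+g)/3$ satisfies $\|x-x^*\|\le n\sqrt{3\varepsilon}\le\varepsilon^{1/3}$. Thus $\mathcal C(n,\varepsilon)\ge\mathcal C(n,n^2,\varepsilon^{1/3})$, and Theorem 1 applies. ∎

**Corollary 1.** *Let $n$ and $\varepsilon$ be as in Theorem 2. Suppose that, on every instance of the smooth class with $\kappa=n^2$, the two agents produce points $x$ and $y$ such that*
$$|\varPhi(x,y)-\varPhi(x^*,x^*)|\le\varepsilon,\qquad\|y-x\|\le\varepsilon$$
*with probability at least $2/3$. Then they exchange $\Omega(n^2\log(1/\varepsilon)/\log^2n)$ bits in the worst case.*

**Proof.** We have $\frac1{2\kappa}\|x-x^*\|^2\le\mathcal L(x,y,\lambda^*)-\mathcal L(x^*,x^*,\lambda^*)\le2\varepsilon$. Hence $\|x-x^*\|\le2n\sqrt\varepsilon\le\varepsilon^{1/3}$, and Theorem 1 applies. ∎

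**Remark 1.** Consider a splitting algorithm that exchanges a bounded number of vectors per iteration, with $b$ bits per coordinate. By Corollary 1, it needs $\Omega(n\log(1/\varepsilon)/(b\log^2n))$ iterations. No choice of time scales, inertia, regularization or adaptive metrics avoids this bound. In particular, the arbitrarily fast linear rates of the joint algorithm in [1] cannot be carried over to such a method.

**Remark 2.** Quadratic instances of the smooth class need only $O(n^2\log(n\kappa)+n\log(1/\varepsilon))$ bits, because the agents can exchange approximate Hessians once and then use iterative refinement. The functions of Lemma 6 prevent this by presenting independent matrices at successive scales.

## 6. Conclusion

We have shown that two-block convex optimization in dimension $n$ costs $n^{2+o(1)}$ bits for every digit of accuracy, uniformly as the accuracy tends to zero. A deterministic cutting plane method attains this cost. For condition numbers up to $n^2$, rounded Peaceman–Rachford splitting is optimal among all protocols up to logarithmic factors in the condition number.

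Two questions remain. Our bounds on $\mathcal C(n,\varepsilon)$ differ by a factor $O(\log^3n)$, and we do not know whether the exact order is $n^2\log(1/\varepsilon)$. It is also open how the cost per digit depends on the number of blocks in the multi-block problem raised in [1].
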